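# Completeness of Collider Separation in Stationary Time Series: A Short Proof by Slowing Down a Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Drazkowski (2026) that collider separation (c-separation) is sound and strongly complete for cross-sectional conditional independence in stationary Gaussian VAR(1) models. When separation fails, we take a shortest connecting path in the trek graph and make its variables evolve on a long time scale $T$. Covariances between neighbours on the path then have order $T$, while every covariance involving a variable off the path stays bounded. The relevant covariance minor is therefore a product of positive factors plus an error of lower order. The witness is one explicit matrix, and two elementary inequalities verify it. The argument also gives the theorem for each fixed diagonal innovation covariance, and it recovers the corresponding result of Boege et al. (2025) for Ornstein–Uhlenbeck processes.

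**Keywords:** Summary graphs, Graphical separation, Faithfulness, Lyapunov equation, Time-scale separation

## 1. Introduction

A stationary system that is observed only once still carries traces of its dynamics. Two variables measured at the same moment can be dependent because a third one influenced both in the past. The *summary graph* records which variables influence which, and one would like to read from it the *conditional independences* (CI) of a single time slice.

Niemiro and Rajkowski (2023) proposed *c-separation* for this purpose. They proved that it implies CI and conjectured a converse. Drazkowski (2026) proved the converse in a strong form: among stable Gaussian VAR(1) models, an independence that c-separation does not predict occurs only on a null set of parameters. This supports the faithfulness assumption in causal discovery from snapshots.

The difficulty is to show that one covariance minor is not identically zero. A connecting path supplies a natural nonzero term, but conditioning variables off that path supply other terms of either sign. These variables cannot simply be disconnected, since the dependence may travel through them. We let them carry the dependence but run them much faster than the variables on the path. One observation of a fast variable reveals little about what a slow variable has accumulated.

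**Main results** We answer two questions.

1. *Completeness.* Can cancellation be excluded without tracking the monomials of the minor?
   Yes. For an explicit coefficient matrix $M_T$, the minor has order $T^r$, where $r$ is the length of the path. This proves the main theorem of Drazkowski (2026, Theorem 10) in full, including graphs with cycles. (Section 4)

2. *Scope.* What else does the same witness give?
   The innovation variances can be fixed arbitrarily in advance, self-loops are needed only on the path, and the construction also works in continuous time. (Section 4 and Appendix A)

Section 2 fixes notation, and Section 3 states the one graphical fact we need. The proof of the theorem is in Appendices B and C. It uses no result from the papers above. Beyond linear algebra and basic properties of Gaussian vectors, we use only that the zero set of a nonzero real polynomial has Lebesgue measure zero (e.g., Okamoto, 1973).

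## 2. Setting

**Summary graphs** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=[n]$. Cycles and reciprocal pairs of edges are allowed. Write $\mathrm{An}(K)$ for the set of vertices with a directed path, possibly of length zero, to a vertex of $K$. Write
$$v\sim w\quad\text{if}\quad \mathrm{An}(v)\cap\mathrm{An}(w)\neq\varnothing .$$
For distinct vertices, this is adjacency in the *trek graph* of Boege et al. (2025).

**Standing assumption** As in Drazkowski (2026), every vertex has a self-loop.

### 2.1. Separation rules on summary graphs

A *walk* is a sequence of vertices together with a choice of non-loop edge, of either orientation, between each two consecutive ones. A *path* is a walk without repeated vertices. An internal occurrence of a vertex is a *collider* if both chosen edges next to it point into it. In particular, a step along a reciprocal pair uses one of its two edges, as in the proof of Lemma 26 of Drazkowski (2026).

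**Definition 1 (C-separation)** *A walk is* c-open given $K$ *if all its colliders belong to $\mathrm{An}(K)$. For pairwise disjoint $I,J,K\subseteq\mathcal V$, we write $I\perp_c J\mid K$ if no path from $I$ to $J$ is c-open given $K$.*

**Definition 2 (Chain)** *For pairwise disjoint $I,J,K\subseteq\mathcal V$, a* chain from $I$ to $J$ through $K$ *is a sequence $q_0\sim q_1\sim\dots\sim q_r$ with $q_0\in I$, $q_r\in J$ and $q_1,\dots,q_{r-1}\in K$.*

### 2.2. Stationary Gaussian VAR(1)

**VAR(1).** Let $\mathbb R^{\mathcal E}$ be the space of real $n\times n$ matrices $M$ with $M_{wv}=0$ unless $v\to w$ is an edge. With $\rho$ denoting the spectral radius, the parameter space is
$$\Theta_{\mathcal G}=\{(M,D):\ M\in\mathbb R^{\mathcal E},\ \rho(M)<1,\ D=\operatorname{diag}(d_v)\succ0\}.$$
For $(M,D)\in\Theta_{\mathcal G}$, let $X$ be the stationary solution of
$$X(t+1)=MX(t)+\varepsilon(t),\qquad \varepsilon(t)\ \text{i.i.d. with law}\ \mathcal N(0,D).$$

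**Lyapunov equation.** The vector $X(t)$ is centred Gaussian. Its covariance $\Sigma=\Sigma(M,D)$ satisfies
$$\Sigma=M\Sigma M^\top+D,\qquad \Sigma_{vw}=\sum_{u\in\mathcal V}d_u\sum_{s\ge0}(M^s)_{vu}(M^s)_{wu}.\tag{1}$$
In particular $\Sigma\succeq D$. Since $(M^s)_{vu}=0$ unless $u\in\mathrm{An}(v)$, we also have
$$\Sigma_{vw}=0\quad\text{unless}\quad v\sim w.\tag{2}$$

### 2.3. Related work

Soundness for discrete-time processes is due to Niemiro and Rajkowski (2023). For diffusions, Boege et al. (2025) derive the conditional independences from marginal ones, and our soundness argument follows that route. Recke et al. (2026) give trek rules and marginal independence statements for VAR(1) models, which include (1) and (2).

We know of two earlier routes to completeness. Drazkowski (2026), adapting Sullivant et al. (2010), passes to the space-time graph and expands the minor by an infinite Cauchy–Binet formula. That proof interprets the summands through the Lindström–Gessel–Viennot lemma, builds disjoint path systems, and isolates a monomial that no other summand produces. We keep three of its ideas: choosing a shortest trek-graph path, using the triangularity that results, and passing from one witness to almost all parameters. Lemma 6 below replaces the expansions, the path systems and the monomial comparison.

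The second route is through continuous time. Boege et al. (2025, Theorem 4.1) prove completeness for Ornstein–Uhlenbeck processes. They first treat one trek conditioned on all its internal vertices. They then reach other conditioning sets by a perfect-correlation limit (see also Lumpp and Drton, 2025), and finally glue treks by induction. One can deduce discrete-time completeness by setting $M=\mathrm{Id}+hB$ for their drift matrix $B$ and letting $h\to0$, but this deduction inherits all of those steps.

Limits of Lyapunov models have thus been used before to keep minors nonzero. Salehkaleybar (2026) also uses such a limit in an identifiability problem, and time-scale separation itself is classical (Simon and Ando, 1961). Our contribution is the particular limit in (3), which handles the whole path and the whole conditioning set at once, on the original graph.

## 3. Equivalence between graphical separations

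The following lemma is Theorem 5 of Drazkowski (2026), phrased in terms of chains. Appendix B proves it by the same constructions, with a shorter passage from walks to paths.

**Lemma 3 (C-separation and chains)** *For pairwise disjoint $I,J,K\subseteq\mathcal V$, we have $I\perp_c J\mid K$ if and only if there is no chain from $I$ to $J$ through $K$.*

## 4. Completeness

**Theorem 4 (Strong completeness within Gaussian VAR(1))** *Let $I,J,K\subseteq\mathcal V$ be pairwise disjoint.*

1. Soundness. *If $I\perp_c J\mid K$, then $X_I(t)\perp\!\!\!\perp X_J(t)\mid X_K(t)$ for all $(M,D)\in\Theta_{\mathcal G}$.*
2. Strong completeness. *Otherwise, the set*
$$Z=\{(M,D)\in\Theta_{\mathcal G}:\ X_I(t)\perp\!\!\!\perp X_J(t)\mid X_K(t)\}$$
*has Lebesgue measure zero. Moreover, for every fixed diagonal $D\succ0$, the set $\{M:(M,D)\in Z\}$ has measure zero in $\mathbb R^{\mathcal E}$.*

Without its last sentence, this is Theorem 10 of Drazkowski (2026).

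**Corollary 5 (Weak completeness)** *There is a strictly stationary Gaussian VAR(1) process on $\mathcal G$ whose cross-sectional conditional independences are exactly the c-separations of $\mathcal G$.*

**Proof idea.** We choose $M$ nonnegative with column sums below one. Then $(M^s)_{vu}$ is the probability that a particle started at $u$, which moves along edges and is eventually killed, is at $v$ at time $s$. By (1), $\Sigma_{vw}$ measures how long two independent particles with a common start are simultaneously at $v$ and $w$.

We make each visit to a vertex of a shortest chain last $T$ steps on average, and every other visit last one step. Two neighbours on the chain are then occupied together for a time of order $T$. The expected total time at a vertex off the chain does not depend on $T$. Thus only the chain contributes large entries to the minor, and its block is triangular because the chain has no shortcuts.

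### 4.1. Supporting results

**The witness** Fix a diagonal $D\succ0$ and put $\delta=\min_v d_v$. Let $N_{wv}=1/n$ if $v\to w$ is an edge with $v\ne w$, and let $N_{wv}=0$ otherwise. Given $Q\subseteq\mathcal V$ and an integer $T\ge2$, define
$$\tau_v=\begin{cases}T,&v\in Q,\\ 1,&v\notin Q,\end{cases}\qquad (M_T)_{vv}=1-\frac1{\tau_v},\qquad (M_T)_{wv}=\frac{N_{wv}}{\tau_v}\quad(w\ne v).\tag{3}$$

**Lemma 6 (Two scales of covariance)** *We have $(M_T,D)\in\Theta_{\mathcal G}$. There are constants $c,C>0$, independent of $T$, such that $\Sigma=\Sigma(M_T,D)$ satisfies*

- *(a) $0\le\Sigma_{vw}\le C\min(\tau_v,\tau_w)$ for all $v,w\in\mathcal V$;*
- *(b) $\Sigma_{qq'}\ge cT$ for all $q,q'\in Q$ with $q\sim q'$.*

**Gaussian CI** Write $iK=\{i\}\cup K$. For distinct $i,j\notin K$, the Schur complement formula gives
$$\det\Sigma_{iK,jK}=\pm\det\Sigma_{K,K}\cdot\operatorname{Cov}\big(X_i(t),X_j(t)\mid X_K(t)\big).\tag{4}$$
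The sign depends on the ordering of rows and columns, and an empty determinant equals one. Conditional independence therefore forces this minor to vanish.

**Lemma 7 (A nonzero minor)** *Let $i=q_0\sim\dots\sim q_r=j$ be a shortest chain from $I$ to $J$ through $K$, and take $Q=\{q_0,\dots,q_r\}$ in (3). Then $\det\Sigma(M_T,D)_{iK,jK}\neq0$ for all sufficiently large $T$.*

### 4.2. Examples

**Example 1 (Collider)** Take $i\to k\leftarrow j$ and $K=\{k\}$. The shortest chain is $i\sim k\sim j$. Since $\Sigma_{ij}=0$, the minor is $\pm\Sigma_{ik}\Sigma_{kj}$, which is nonzero at $M_T$.

**Example 2 (Mediator)** Take $i\to k\to j$, $K=\{k\}$ and $D=\mathrm{Id}$. The shortest chain is $i\sim j$, so $k$ is off the chain although all dependence passes through it. Solving (1) for $M_T$ gives, as $T\to\infty$,
$$\Sigma_{ij}/T\to\tfrac1{36},\qquad \Sigma_{kk}\to1,\qquad \Sigma_{ik}\to\tfrac16,\qquad \Sigma_{kj}\to\tfrac1{108}.$$
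In the minor $\Sigma_{ij}\Sigma_{kk}-\Sigma_{ik}\Sigma_{kj}$, the first term grows linearly and the second stays bounded.

## 5. Conclusions

Strong completeness of c-separation follows from comparing the sizes of covariance entries in one explicit model. Slowing down a shortest chain makes the other conditioning variables negligible and leaves a triangular determinant. The witness approaches the boundary of the stable region, so the proof does not bound partial correlations at typical parameters. Appendix A discusses the role of self-loops and of discrete time.

## Appendix A. Further discussion

### A.1. Which self-loops are needed?

The diagonal of $M_T$ vanishes outside $Q$, and self-loops enter the proof nowhere else. Theorem 4(2) therefore holds as soon as the vertices of one shortest chain have self-loops. Some assumption is necessary: for the graph $i\to j$ without loops, $\Sigma$ is always diagonal.

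Conversely, one may require all coefficients $M_{vv}$ to be nonzero. This removes a null set from the parameter space, so Theorem 4 and Corollary 5 are unaffected.

### A.2. Does the argument cover continuous time?

Yes. Let $B\in\mathbb R^{\mathcal E}$ have only eigenvalues with negative real part, and let $D\succ0$ be diagonal. The Ornstein–Uhlenbeck process with drift $B$ and diffusion matrix $D$ has stationary law $\mathcal N(0,\Gamma)$, where
$$B\Gamma+\Gamma B^\top+D=0,\qquad \Gamma=\int_0^\infty e^{tB}De^{tB^\top}\,dt .$$

**Proposition 8 (Continuous time)** *Theorem 4 also holds for the laws $\mathcal N(0,\Gamma)$, parametrized by these pairs $(B,D)$.*

With $D=2\,\mathrm{Id}$ and Lemma 3, this recovers Theorem 4.1 of Boege et al. (2025). The proof is in Appendix D and is not needed for Theorem 4.

## Appendix B. Proof for Section 3

**Proof of Lemma 3.** Suppose there is a c-open path from $I$ to $J$, and cut it at its colliders. Each piece has the form $v\leftarrow\dots\leftarrow u\to\dots\to w$, where either side may be empty, so its endpoints have a common ancestor. This remains true when each collider is replaced by one of its descendants in $K$. The result is a chain.

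Conversely, take a chain and join each $q_{p-1}$ to $q_p$ by a walk $q_{p-1}\leftarrow\dots\leftarrow u_p\to\dots\to q_p$. The concatenation has colliders only at junctions, which lie in $K$, so it is c-open. We claim that a shortest c-open walk from $q_0$ to $q_r$ is a path.

Suppose it visits some $v$ twice, and delete the part between the two visits. The shorter walk is not c-open, so $v$ is a collider at the splice and $v\notin\mathrm{An}(K)$. In the original walk, the edge before the first visit therefore points forward, into $v$. No descendant of $v$, including $v$ itself, lies in $\mathrm{An}(K)$, so none is a collider of that walk. By induction, all its later edges point forward too. In particular, the edge after the second visit points out of $v$. Then $v$ is not a collider at the splice, a contradiction. ∎

## Appendix C. Proofs for Section 4

### C.1. Two scales of covariance

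**Proof of Lemma 6.** Write $M=M_T$, a nonnegative matrix in $\mathbb R^{\mathcal E}$. Each column of $N$ sums to at most $1-1/n$, so each column of $M$ sums to less than one. Hence $\rho(M)<1$, and every entry of every power $M^s$ lies in $[0,1]$.

*(a)* By (3), $\mathrm{Id}-M=(\mathrm{Id}-N)\operatorname{diag}(\tau)^{-1}$. Inverting gives
$$\sum_{s\ge0}(M^s)_{vu}=\tau_v\sum_{s\ge0}(N^s)_{vu}\le\tau_v\sum_{s\ge0}(1-1/n)^s=n\tau_v.\tag{5}$$
Bounding $(M^s)_{wu}$ by one in (1), we get $0\le\Sigma_{vw}\le n\operatorname{tr}(D)\,\tau_v$. Since $\Sigma$ is symmetric, (a) holds with $C=n\operatorname{tr}(D)$.

*(b)* Put $\theta=1-1/T$. We first show that
$$(M^s)_{qu}\ge n^{-n}\theta^s\qquad\text{for } q\in Q,\ u\in\mathrm{An}(q),\ s\ge nT.\tag{6}$$
The entry $(M^s)_{qu}$ is the total weight of the $s$-step trajectories from $u$ to $q$, where the weight of a trajectory is the product of the entries of $M$ along it.

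Fix a directed path $u=v_0\to\dots\to v_\ell=q$, so that $0\le\ell<n$. Consider the trajectories that follow this path, take between $0$ and $\tau_{v_p}-1$ self-loops at $v_p$ for each $p<\ell$, and then loop at $q$ until time $s$. They reach $q$ within $\ell T\le s$ steps, and there are $\prod_{p<\ell}\tau_{v_p}$ of them. Each takes at most $s$ loops, all at vertices of $Q$, so each has weight at least $\theta^s\prod_{p<\ell}(n\tau_{v_p})^{-1}$. Multiplying their number by this weight proves (6).

Now let $u$ be a common ancestor of $q,q'\in Q$. By (1) and (6),
$$\Sigma_{qq'}\ \ge\ \delta\,n^{-2n}\sum_{s\ge nT}\theta^{2s}\ =\ \delta\,n^{-2n}\,\frac{\theta^{2nT}}{1-\theta^2}\ \ge\ \frac{\delta}{2}\,(4n)^{-2n}\,T,$$
because $\theta^T\ge1/4$ and $1-\theta^2\le2/T$ for $T\ge2$. ∎

### C.2. The triangular minor

**Proof of Lemma 7.** The vertices of a shortest chain are distinct. Moreover $q_a\not\sim q_b$ whenever $b\ge a+2$, since otherwise the vertices between them could be dropped.

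Put $L=K\setminus Q$. Order the rows of $\Sigma_{iK,jK}$ as $(q_0,\dots,q_{r-1},L)$ and its columns as $(q_1,\dots,q_r,L)$, and divide the first $r$ rows by $T$. By Lemma 6(a), the resulting matrix has entries bounded uniformly in $T$ and has the form
$$\begin{pmatrix}H&O(1/T)\\ O(1)&\Sigma_{L,L}\end{pmatrix},\qquad H_{ab}=\frac{\Sigma_{q_{a-1}q_b}}{T}\quad(1\le a,b\le r).$$
Since the entries are bounded, replacing the upper right block by zero changes the determinant by $O(1/T)$.

By (2), $H_{ab}=0$ for $b>a$, and by Lemma 6(b), $H_{aa}\ge c$. Thus $\det H\ge c^r$. Also $\det\Sigma_{L,L}\ge\delta^{|L|}$, because $\Sigma\succeq D\succeq\delta\,\mathrm{Id}$. With this ordering,
$$T^{-r}\det\Sigma_{iK,jK}=\det H\,\det\Sigma_{L,L}+O(1/T)\ \ge\ c^r\delta^{|L|}-O(1/T),$$
which is positive for large $T$. ∎

### C.3. Main theorem and corollary

**Proof of Theorem 4.**

*(i) Soundness.* Let $A$ consist of $I$ and all vertices of $K$ that can be reached from $I$ by $\sim$-steps within $I\cup K$. Let $A'=J\cup(K\setminus A)$. No $v\in A$ and $w\in A'$ satisfy $v\sim w$: if $w\in K$, this would put $w$ in $A$, and if $w\in J$, it would give a chain, contrary to Lemma 3.

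By (2), the jointly Gaussian vectors $X_A(t)$ and $X_{A'}(t)$ are independent. They remain independent after conditioning on the subvector $X_{K\cap A}(t)$ of the first and the subvector $X_{K\setminus A}(t)$ of the second. Hence $X_I(t)\perp\!\!\!\perp X_J(t)\mid X_K(t)$.

*(ii) Strong completeness.* By Lemma 3 there is a chain. Let $i\in I$ and $j\in J$ be the endpoints of a shortest one.

The Lyapunov equation is the linear system $(\mathrm{Id}-M\otimes M)\operatorname{vec}\Sigma=\operatorname{vec}D$. It is nonsingular on $\Theta_{\mathcal G}$, since $\rho(M\otimes M)=\rho(M)^2<1$. By Cramer's rule,
$$F(M,D)=\det(\mathrm{Id}-M\otimes M)^{|K|+1}\,\det\Sigma(M,D)_{iK,jK}$$
is a polynomial in the free entries of $M$ and $D$. By (4), $F$ vanishes on $Z$. By Lemma 7, for every diagonal $D\succ0$ there is a $T$ with $F(M_T,D)\ne0$. So $F$ and each $F(\cdot,D)$ are nonzero polynomials, and their zero sets have Lebesgue measure zero. ∎

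**Proof of Corollary 5.** There are finitely many triples $(I,J,K)$. The null sets of Theorem 4(2) therefore cannot cover the nonempty open set $\Theta_{\mathcal G}$. Any parameter outside their union gives the required process. ∎

## Appendix D. Proof for continuous time

**Proof of Proposition 8.** The covariance $\Gamma$ satisfies (2), because $(e^{tB})_{vu}=0$ unless $u\in\mathrm{An}(v)$. It also solves the nonsingular linear system $(\mathrm{Id}\otimes B+B\otimes\mathrm{Id})\operatorname{vec}\Gamma=-\operatorname{vec}D$. The arguments of Appendices C.2 and C.3 therefore apply once we have a witness that satisfies the bounds of Lemma 6 and has smallest covariance eigenvalue bounded away from zero.

We may assume $n\ge2$. Take $B=M_T-\mathrm{Id}$, whose eigenvalues have negative real part since $\rho(M_T)<1$. Then $e^{tB}=\mathbb E\,[M_T^{S}]$, where $S$ is Poisson with mean $t$.

*Upper bound.* The entries of $e^{tB}$ lie in $[0,1]$, and $\int_0^\infty e^{tB}\,dt=\sum_{s\ge0}M_T^s$. So (5) gives bound (a) as before.

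*Lower bound.* For $2nT\le t\le3nT$, Chebyshev's inequality gives
$$\mathbb P(nT\le S\le4nT)\ge1-\frac{3}{nT}\ge\frac14 .$$
By (6), for these $t$ we have $(e^{tB})_{qu}\ge\frac14\,n^{-n}4^{-4n}$ whenever $q\in Q$ and $u\in\mathrm{An}(q)$. For a common ancestor $u$ of $q,q'\in Q$, integrating $d_u(e^{tB})_{qu}(e^{tB})_{q'u}$ over this interval of length $nT$ gives bound (b).

*Smallest eigenvalue.* The entries of $B$ lie in $[-1,1]$, so $\|B\|_2\le n$. Hence $\|e^{tB^\top}x\|_2\ge e^{-n}\|x\|_2$ for $0\le t\le1$, and $\Gamma\succeq\delta e^{-2n}\,\mathrm{Id}$ for every $T$. ∎
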